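# What Screened Sources Certify: Sharp Limits on Test-Time Stitching of Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time composition methods such as TRAM switch among frozen source policies, and the result can be riskier than every source. TRAM's analysis records this effect in a mismatch term that is measured after deployment. We determine how large the effect can be, over all horizons, for rules that follow one source at each step.

For two sources whose trajectory laws are within total variation $\delta$, we find the exact worst-case risk. The largest distance from the source hull is $\frac\delta2(3+\ln\frac1{2\delta})$ when $\delta\le\frac12$, so no bound linear in $\delta$ holds. The same logarithmic term governs any number of sources, with $\delta$ replaced by their total distance to a reference.

If $n$ sources match a reference within a factor $1\pm\varepsilon$ on every trajectory, the worst-case KL divergence of the stitched law from the reference is $\exp((\frac12+o(1))n\varepsilon^2)$, as $\varepsilon\to0$ and $n\varepsilon^2\to\infty$. The sources' own divergences sum to at most $n\varepsilon^2$.

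TRAM realizes all our lower bounds, for every penalty weight, in MDPs whose actions are calls to the sources and with distances measured on state trajectories.

## 1 Introduction

An operator who deploys a library of agents usually audits them one at a time. Each controller is rolled out near a hazard, or each language model is compared with a trusted reference. The deployed system then passes control between the agents within a single episode. The audit is useful to the extent that it constrains this stitched behavior.

**Why the mismatch term needs a bound.** Chehade et al. [1] propose TRAM, which acts greedily on source values minus cached source risks. For a convex $L$-Lipschitz risk $\rho$ and mixture weights $\omega$, their Proposition C.1 gives
$$\rho(d^{\pi_T})\le\sum_j\omega_j\rho(d^{\pi_j})+L\epsilon_{\rm stitch},\qquad \epsilon_{\rm stitch}=\Big\|d^{\pi_T}-\sum_j\omega_jd^{\pi_j}\Big\|_1 .$$
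They treat $\epsilon_{\rm stitch}$ as a diagnostic and warn that screening the sources does not certify the deployed policy. We ask for the best bound that can replace this term when the sources are known to be close.

**Approach.** We study the likelihood ratios of the sources with respect to the stitched law. They form a martingale in which the coordinate of the active source stands still. Conversely, every such nonnegative martingale comes from a library. Certificates thus become martingale inequalities, and extremal martingales become worst-case libraries.

**Contributions.**

- **Two sources:** the exact worst-case risk as a function of the source risk and the distance between trajectory laws (Theorem 4.1).
- **Many sources:** upper and lower bounds with the same logarithmic term, uniformly in library size (Theorem 4.3).
- **Behavioral drift:** under a two-sided likelihood-ratio screen, KL divergence can compound exponentially in library size. We find the asymptotically exact exponent (Theorem 4.4).
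- **Attainment:** TRAM produces these worst cases with exact values and statewise optimal sources (Proposition 4.5).

## 2 Related Work

**Policy composition and mixtures of agents.** Generalized policy improvement [2], Collab [3] and TRAM [1] bound the composed policy's reward from below. Xiong et al. [4] show that token-level routing can remain far from optimal. Feinberg and Piunovskiy [5] compare any stitch of two deterministic policies with their statewise average, losing a factor $2^t$ at time $t$. Our bounds concern an arbitrary bounded cost and do not depend on the horizon.

**Pasting and communication protocols.** The set of stitched laws is known as the rectangular [6] or fork-convex [7] hull. A stitch of two sources is also the transcript of a two-party protocol. The closest earlier bound we know is therefore the Pythagorean lemma of Bar-Yossef et al. [8]. It says that stitching at most doubles squared Hellinger distance, which gives total variation at most $2\sqrt\delta$. Corollary 4.2 is the optimal total-variation version of this bound. Kamath et al. [9] use total variation for a different multiparty question. Under sequential composition in differential privacy, KL bounds add [10]. Theorem 4.4 shows that stitching behaves very differently.

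**Martingale inequalities.** We use Burkholder's method of biconcave functions [11], applied to bi-martingales [12]. The function in Lemma A.2 is his weak-type function in rotated coordinates. Integrating such functions over a scale parameter is a technique presented by Osękowski [13], and our many-source proof uses a decomposition in the style of Gundy [14]. The logarithm reflects the classical unboundedness of martingale transforms on $L^1$. Horizon-free bounds under two-sided likelihood ratios are in the spirit of BMO martingale theory [15]. To our knowledge, the bounds below and the matching libraries are new.

**Table 1: Worst-case effect of stitching.** Bounds involving the horizon $H$ come from summing one-step errors.

| Sources | Quantity | Earlier bound | Worst case over all $H$ |
|---|---|---|---|
| Two, at distance $\delta\le\frac12$ | Distance to hull | $\min\{2H\delta,2\sqrt\delta\}$ | $\frac\delta2(3+\ln\frac1{2\delta})$ |
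| Total distance $\Delta$, risk $p\le\frac12-\Delta$ | Excess risk | $2H\Delta$ | $\frac\Delta2\ln(1+\frac p\Delta)+\Theta(\Delta)$ |
| Ratios $1\pm\varepsilon$, with $\varepsilon\to0$, $n\varepsilon^2\to\infty$ | KL to reference | $O(H\varepsilon^2)$ | $e^{(1/2+o(1))n\varepsilon^2}$ |

## 3 Problem Formulation

### 3.1 Deployment Setting

**Sources and selectors.** Histories form a finite rooted tree whose leaves, the trajectories, have depth $H$. A *system* gives each source $j\in[n]$ a distribution $P_j(\cdot\mid h)$ on the children of each internal node $h$. We also write $P_j$ for the induced law. A reference, when present, has index $0$. Nodes may be token prefixes, state–action histories, or state histories under Markov policies.

A *selector* $\sigma$ assigns a source to each internal node. The stitched law $P_\sigma$ uses $P_{\sigma(h)}(\cdot\mid h)$ at $h$. A randomized selector is a mixture of deterministic ones, so our upper bounds extend to it by convexity.

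**Risk.** A cost is a function $\varphi$ from trajectories to $[0,1]$, and $P(\varphi)$ is its expectation. Examples are the indicator of a hazard event $E$ and normalized discounted exposure. We write $\mathrm{TV}(P,P')=\frac12\|P-P'\|_1$. KL divergences are between trajectory laws.

### 3.2 Why These Assumptions Are Needed

**State occupancies do not suffice.** Take two equally likely start states, an absorbing hazard and an absorbing safe state. Source $j$ enters the hazard from start state $j$ and the safe state from the other. The sources have identical state occupancies and hit probability $\frac12$, yet a selector hits the hazard surely.

**The rule must follow a source.** In a general MDP, TRAM may choose an action that no source takes. If that action is rewarding and hazardous, even identical safe sources certify nothing. Our upper bounds apply to TRAM whenever its transition law at each state is that of some source.

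## 4 Sharp Limits on Test-Time Stitching

### 4.1 Two Sources: The Exact Worst Case

For $0<\delta<1$ and $0\le p<1-\delta$, define
$$R(p,\delta)=\min_{p+\delta\le A\le1}\Big\{A+A(1-A)\,e^{-2(A-p-\delta)/\delta}\Big\}.$$

**Theorem 4.1 (Exact realized risk).** Let $n=2$.

(a) If $\mathrm{TV}(P_1,P_2)\le\delta$ and $\min_jP_j(\varphi)\le p$, then every selector has $P_\sigma(\varphi)\le R(p,\delta)$.

(b) For every $\eta>0$ there are a system, a selector and an event $E$ with
$$\mathrm{TV}(P_1,P_2)=\delta,\qquad P_1(E)=P_2(E)\le p,\qquad P_\sigma(E)\ge R(p,\delta)-\eta .$$

**Corollary 4.2 (Exact distance to the hull).** If $\mathrm{TV}(P_1,P_2)\le\delta<1$, then $P_\sigma$ is within total variation
$$F(\delta)=\begin{cases}\frac\delta2\big(3+\ln\frac1{2\delta}\big),&0<\delta\le\frac12,\\[2pt] 2\delta-\delta^2,&\frac12\le\delta<1\end{cases}$$
of every mixture of $P_1$ and $P_2$. Its distance to the nearest mixture can be arbitrarily close to $F(\delta)$.

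**Proof mechanism and scope.** The two likelihood ratios obey one truncated variance inequality at each scale. Integrating over scales gives (a), and one construction exhausts all the scales at once. Reading $\varphi$ as a reward, $F(\delta)$ is also the supremum of the gain of a router over the better of two such agents.

### 4.2 Many Sources

**Theorem 4.3 (Libraries of any size).** Let $n\ge2$, $p\ge0$ and $\delta_1,\dots,\delta_n\ge0$, with $\Delta=\sum_j\delta_j>0$. Consider systems with $\mathrm{TV}(P_j,P_0)\le\delta_j$ for all $j$.

(a) If $P_0(\varphi)\le p$, then every selector satisfies
$$P_\sigma(\varphi)\le p+\frac\Delta2\ln\Big(1+\frac p\Delta\Big)+15\Delta .$$

(b) If $p+\Delta\le\frac12$, then for every $\eta>0$ some system, selector and event have $P_0(E)=\dots=P_n(E)\le p$ and
$$P_\sigma(E)\ge p+\frac\Delta2\ln\Big(1+\frac p\Delta\Big)+\Delta-\eta .$$

Thus the worst case depends on the distances only through their sum, up to an additive $14\Delta$.

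### 4.3 Why Closeness on Every Trajectory Is Still Fragile

A much stronger screen requires
$$|P_j(h)-P_0(h)|\le\varepsilon P_0(h)\quad\text{for every source }j\text{ and every trajectory }h.\tag{4.1}$$
Each source then has $\mathrm{KL}(P_j\|P_0)\le\varepsilon^2$, and raises the probability of any hazard by a factor of at most $1+\varepsilon$.

**Theorem 4.4 (Exponential drift).**

(a) Assume (4.1) with $0<\varepsilon<1$, and put $\kappa=\frac{n\varepsilon^2}{2(1-\varepsilon)^2}$. Every selector satisfies
$$\mathrm{KL}(P_\sigma\|P_0)\le\kappa e^{\kappa+1}.$$

(b) For every $\eta\in(0,\frac12)$ there are $\varepsilon_0,v_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$ and $n\varepsilon^2\ge v_0$, then some system satisfying (4.1) has a selector and an event with
$$P_\sigma(E)\ge1-\eta,\qquad P_j(E)\le\exp\big(-e^{(1/2-\eta)n\varepsilon^2}\big)\quad(0\le j\le n).$$

Data processing gives $\mathrm{KL}(P_\sigma\|P_0)\ge P_\sigma(E)\ln\frac1{P_0(E)}-\ln2$. Hence the worst-case KL divergence is $\exp((\frac12+o(1))n\varepsilon^2)$ as $\varepsilon\to0$ and $n\varepsilon^2\to\infty$, and the constant $\frac12$ in (b) is optimal. A hazard that is doubly exponentially rare for every source can be nearly certain after stitching.

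**Proof mechanism and scope.** Using a source tends to push its likelihood ratio toward the limits in (4.1). In our construction, the same step pulls the other ratios back toward $1$ under the stitched law. When $n\varepsilon^2$ is large, this lets the selector reuse the library for exponentially long.

### 4.4 TRAM Attains the Lower Bounds

TRAM plays $\arg\max_a\max_j\{Q_T^{\pi_j}(s,a)-c\rho(d^{\pi_j})\}$, where $Q_T^{\pi_j}$ is the target action value of source $j$.

**Proposition 4.5 (Realization).** For every system, selector $\sigma$ and discount $\gamma\in(0,1)$, there is a finite MDP with action set $[n]$ and bounded rewards in which:

- each source $\pi_j$ is statewise optimal for its own task and has state-trajectory law $P_j$;
- TRAM with exact values has state-trajectory law $P_\sigma$, for every $c\ge0$ and all finite cached risks.

**Corollary 4.6 (Optimal mismatch bound).** In a finite discounted MDP, let two stationary sources have state-trajectory laws within total variation $\delta\in(0,1)$. Let $\pi_T$ follow one of them in each state. Then the normalized state occupancies satisfy, for all mixture weights $\omega$,
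$$\Big\|\nu^{\pi_T}-\sum_j\omega_j\nu^{\pi_j}\Big\|_1\le2F(\delta).$$
On suitable instances with $\gamma$ near $1$, TRAM comes arbitrarily close to this bound for all $\omega$ and $c$ simultaneously. Its hazard exposure then exceeds that of both sources by nearly $F(\delta)$.

## 5 Conclusion

For rules that follow the sources, closeness of trajectory laws replaces TRAM's measured mismatch by a bound available before deployment. That bound is horizon-free, and its logarithmic factor cannot be removed. For KL drift, the worst case grows exponentially with library size even under a uniform likelihood-ratio screen.

**Limitations.** The lower bounds use adversarial dynamics and target rewards, and they choose the horizon. Theorem 4.3 leaves the coefficient of $\Delta$ between $1$ and $15$, and Theorem 4.4 is sharp only asymptotically. We do not address the estimation of trajectory distances from rollouts.

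---

## Appendix A: Martingale Views of Stitching

**Analysis setting.** Unless marked otherwise, $\mathbb E$ and $\Pr$ refer to $P_\sigma$. A process *rests* at a node if it has the same value there and at all its children. A *bi-martingale* is a pair of real martingales of which at least one rests at each node. Branches that stop early are padded with deterministic steps. We write $z_-=\max(-z,0)$.

### A.1 Change of Measure

**Lemma A.1 (Likelihood ratios).** If all kernels are positive, then $X^j(h)=P_j(h)/P_\sigma(h)$ is a martingale started at $1$, and $X^{\sigma(h)}$ rests at $h$. Moreover,
$$P_j(\varphi)=\mathbb E[X^j_H\varphi],\qquad \mathbb E|X^i_H-X^j_H|=2\,\mathrm{TV}(P_i,P_j).$$
Conversely, let $(X^1,X^2)$ be a nonnegative bi-martingale started at $(1,1)$ under a positive law $P$. Then some system and selector have $P_j=X^jP$ and $P_\sigma=P$.

*Proof.* For a child $h'$ of $h$, we have $X^j(h')/X^j(h)=P_j(h'\mid h)/P_{\sigma(h)}(h'\mid h)$. This ratio has conditional mean $1$, and equals $1$ if $j=\sigma(h)$. The two identities follow by summing over leaves.

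For the converse, put $P_j(h'\mid h)=P(h'\mid h)X^j(h')/X^j(h)$, reading $0/0$ as $1$. Let $\sigma$ select a resting coordinate. ∎

### A.2 Basic Inequalities

**Lemma A.2 (Truncated variance).** Let $(a,b)$ be a bi-martingale started at $(z_0,z_0)$, with $\mathbb E|a_H-b_H|\le2\delta$. For every $t>0$,
$$\mathbb E\min\{\max(a_H^2,b_H^2),\,t^2\}\le z_0^2+2t\delta .$$

*Proof.* Let $U(a,b)=ab$ on the square $\max(|a|,|b|)<t$, and $U(a,b)=t^2-t|a-b|$ elsewhere. The formulas agree on the boundary.

For $|b|<t$, the function $U(\cdot,b)$ is piecewise linear with successive slopes $t,b,-t$. For $|b|\ge t$ it equals $t^2-t|\cdot-b|$. So $U$ is concave in $a$, and by symmetry in $b$. Jensen's inequality at each node gives $\mathbb EU(a_H,b_H)\le U(z_0,z_0)\le z_0^2$.

Finally, $\min\{\max(a^2,b^2),t^2\}\le U(a,b)+t|a-b|$. Outside the square this is an equality. Inside, both $a^2-ab$ and $b^2-ab$ are at most $t|a-b|$. ∎

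**Lemma A.3 (Exit from a square).** In Lemma A.2 let $z_0=0$. Let $B$ be the event that $\max(|a|,|b|)\ge t$ at some time. Let $\tau$ be the first such time, with $\tau=H$ off $B$. Then
$$t\Pr(B)\le2\delta,\qquad\mathbb E(|a_\tau|-t)_+\le2\delta,\qquad \mathbb E\min(a_\tau^2,r^2)\le2r\delta\quad\text{for all }r>0 .$$

*Proof.* Since $|a-b|$ is a submartingale, the stopped pair also satisfies the hypotheses of Lemma A.2. This gives the first and third claims. One coordinate rests at the exit step, so $\min(|a_\tau|,|b_\tau|)<t$ always. Hence $|a_\tau|\le t+|a_\tau-b_\tau|$, which gives the second. ∎

**Lemma A.4 (Integration over scales).** For $0<u\le k$ and real $z$,
$$2|z|\le u+\int_u^k\frac{\min(z^2,t^2)}{t^2}\,dt+\frac{z^2}k .$$

*Proof.* The right side equals $u+z^2/u$ for $|z|\le u$, equals $2|z|$ for $u\le|z|\le k$, and equals $k+z^2/k$ for $|z|\ge k$. ∎

## Appendix B: Proofs of the Upper Bounds

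In B.1 and B.2 we assume positive kernels. The general case follows by mixing every kernel with the uniform one and letting the mixing weight vanish. This is valid because (B.1) and the bound in Theorem 4.3(a) are continuous and nondecreasing in the risk and the distances.

### B.1 Proof of Theorem 4.1(a)

First take $\delta=\mathrm{TV}(P_1,P_2)$. Put $m=\min(X^1_H,X^2_H)$, so that $\mathbb Em=1-\delta$. The product $X^1X^2$ is a martingale because one factor rests at each node. Hence $\mathbb Em^2\le1$.

Fix $0<u\le k$, and put $z=m-k$ and $z_0=1-k$. Then
$$\mathbb Ez=z_0-\delta,\qquad \mathbb Ez^2\le z_0^2+2k\delta .$$
Lemma A.2 for $(X^1-k,X^2-k)$ gives $\mathbb E\min(z^2,t^2)\le z_0^2+2t\delta$. By Lemma A.4,
$$2\,\mathbb E|z|\le u+\frac{z_0^2}u+2\delta\ln\frac ku+2\delta .$$
Therefore
$$\mathbb Ez_-=\tfrac12(\mathbb E|z|-\mathbb Ez)\le\frac{(u-z_0)^2}{4u}+\delta+\frac\delta2\ln\frac ku .$$

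We have $k\varphi\le m\varphi+z_-$ and $\mathbb E[m\varphi]\le\min_jP_j(\varphi)\le p$. Substituting $k=1/x$ and $u=s/x$ gives, for all $x>0$ and $s\in(0,1]$,
$$P_\sigma(\varphi)\le x\Big(p+\delta+\frac\delta2\ln\frac1s\Big)+\frac{(1+s-x)^2}{4s}.\tag{B.1}$$
By monotonicity, (B.1) also holds when $\delta$ is only an upper bound on the distance.

For $A\in[p+\delta,1)$, take $s=e^{-2(A-p-\delta)/\delta}$ and $x=1+s-2sA>0$. The right side becomes $xA+sA^2=A+sA(1-A)$. The case $A=1$ is trivial. ∎

### B.2 Proof of Theorem 4.3(a)

Put $g=X^0-1\ge-1$ and $q=P_\sigma(\varphi)$. Then $q-p\le\mathbb E[-g_H\varphi]$.

Let $a^j$ accumulate the increments of $g$ at nodes where $\sigma=j$, so that $g=\sum_ja^j$. Put $b^j=a^j-(X^0-X^j)$. Where $\sigma=j$, the process $X^j$ rests, and hence so does $b^j$. Elsewhere $a^j$ rests. Thus $(a^j,b^j)$ is a bi-martingale from $(0,0)$ with $\mathbb E|a^j_H-b^j_H|\le2\delta_j$.

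Fix $u\in(0,1)$ and apply Lemma A.3 at levels $u$ and $1$. Call the exit events $B_j,B_j'$ and the stopped values of the first coordinate $\alpha_j,\alpha_j'$. Put $S=\sum_j\alpha_j$. Outside $\bigcup_jB_j'$ we have $g_H=\sum_j\alpha_j'$, so
$$-g_H\varphi\le\sum_j\mathbf 1_{B_j'}+\sum_j(\alpha_j'-\alpha_j)_-+|S|\varphi .$$

*Large scales.* Lemma A.3 gives $\Pr(B_j')\le2\delta_j$.

*Intermediate scales.* The difference $\alpha_j'-\alpha_j$ has mean zero and vanishes off $B_j$. Lemma A.3 gives
$$\mathbb E[|\alpha_j|;B_j]\le u\Pr(B_j)+2\delta_j\le4\delta_j,\qquad \mathbb E(|\alpha_j'|-1)_+\le2\delta_j .$$
Lemma A.4 with $k=1$ and $z=\min(|\alpha_j'|,1)$, followed by Lemma A.3, gives
$$2\,\mathbb E[z;B_j]\le u\Pr(B_j)+2\delta_j\ln\tfrac1u+2\delta_j\le4\delta_j+2\delta_j\ln\tfrac1u .$$
Hence
$$\mathbb E(\alpha_j'-\alpha_j)_-=\tfrac12\mathbb E|\alpha_j'-\alpha_j|\le4\delta_j+\tfrac{\delta_j}2\ln\tfrac1u .$$

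*Small scales.* Let $\psi_w(z)=z^2$ for $|z|\le w$, and $\psi_w(z)=2w|z|-w^2$ otherwise. Put $D_w(z,d)=\psi_w(z+d)-\psi_w(z)-\psi_w'(z)d$. Since $\psi_w''$ equals $2$ on $(-w,w)$ and $0$ outside,
$$D_{2u}(z,d)\le\psi_{4u}(d)\le D_{5u}(z',d)\qquad\text{for all }z,d\text{ and all }|z'|\le u .$$
Consider the processes $a^j$, each stopped at its level-$u$ exit time. At each node at most one of them moves, and that one currently lies in $(-u,u)$. Summing the remainders along the path and taking expectations gives
$$\mathbb E\psi_{2u}(S)\le\sum_j\mathbb E\psi_{5u}(\alpha_j).$$
Now $\psi_{5u}(z)\le\min(z^2,u^2)+10u(|z|-u)_+$, so by Lemma A.3 the right side is at most $22u\Delta$. Since $|S|\le u+\psi_{2u}(S)/(4u)$, we obtain $\mathbb E[|S|\varphi]\le uq+5.5\Delta$.

*Combination.* The three estimates give $q-p\le uq+11.5\Delta+\frac\Delta2\ln\frac1u$. Take $\theta=\Delta/(p+\Delta)$ and $u=\theta/8$. Then $up\le\Delta/8$, and
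$$(1-u)(q-p)\le12.7\Delta+\tfrac\Delta2\ln\tfrac1\theta .$$
Using $(1-u)^{-1}\le1+\theta/7$ and $\theta\ln\frac1\theta\le1$, we conclude that $q-p\le15\Delta+\frac\Delta2\ln\frac1\theta$. ∎

### B.3 Proof of Theorem 4.4(a)

Delete the nodes with $P_0(h)=0$, which no source or selector reaches. The vector $y$ with coordinates $y_j(h)=P_j(h)/P_0(h)-1$ is a $P_0$-martingale in $[-\varepsilon,\varepsilon]^n$.

Fix a node $h$ with $\sigma(h)=j$. Primes denote values at the next node, and $\mathbb E_0$ is expectation under $P_0(\cdot\mid h)$. The one-step density of $P_\sigma$ relative to $P_0$ is $\xi=(1+y_j')/(1+y_j)$. Put
$$\ell(h)=\frac{\mathbb E_0(y_j'-y_j)^2}{2(1-\varepsilon)^2}.$$
Second-order Taylor bounds for $\ln x$ and $x\ln x$ on $[1-\varepsilon,1+\varepsilon]$ give
$$\mathbb E_0\ln\xi\ge-\ell(h),\qquad\mathbb E_0[\xi\ln\xi]\le\ell(h).$$

Define
$$\Psi=\exp\Big(\frac{(1+1/\kappa)\|y\|_2^2}{2(1-\varepsilon)^2}\Big)\in[1,e^{\kappa+1}].$$
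We have $\mathbb E_0\|y'\|_2^2-\|y\|_2^2\ge\mathbb E_0(y_j'-y_j)^2$. By Jensen's inequality,
$$\mathbb E[\Psi'/\Psi\mid h]=\mathbb E_0[\xi\,\Psi'/\Psi]\ge\exp\big(-\ell(h)+(1+1/\kappa)\ell(h)\big)\ge1+\ell(h)/\kappa .$$
Since $\Psi\ge1$, it follows that $\ell(h)\le\kappa\,\mathbb E[\Psi'-\Psi\mid h]$. The chain rule for KL and telescoping give
$$\mathrm{KL}(P_\sigma\|P_0)\le\mathbb E\sum_{t<H}\ell(h_t)\le\kappa e^{\kappa+1}.\qquad∎$$

## Appendix C: Worst-Case Libraries

### C.1 The Two-Source Construction

**Lemma C.1 (Extremal pair).** Let $A\in(0,1)$ and $s\in(0,1]$. Put $x=1+s-2sA$ and $\delta=2sA(1-A)/x$. There is a sequence of systems, selectors and events with $\mathrm{TV}(P_1,P_2)=\delta$ and
$$P_1(E)=P_2(E)\to A-\delta-\tfrac\delta2\ln\tfrac1s,\qquad P_\sigma(E)\to A+sA(1-A).$$
For $s=1$, the limits are attained.

*Proof.* We build a bi-martingale $(a,b)$ in $[-1,1]^2$ from $(x-1,x-1)$, and apply Lemma A.1 to $X^1=(1+a)/x$ and $X^2=(1+b)/x$. Every move has two outcomes, whose probabilities are fixed by the martingale property. Choose a grid $s=t_0<\dots<t_N=1$.

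1. Move $a$ to $\pm s$, and then $b$ to $\pm s$. Each lands at $-s$ with probability $A$. From now on, stop whenever $a=b$.
2. From $\{a,b\}=\{-t_i,t_i\}$ with $i<N$, move the smaller coordinate to $t_i$ or $-t_{i+1}$. In the latter case, move the larger one to $\pm t_{i+1}$. Repeat.

At a leaf with $\{a,b\}=\{-1,1\}$, one source has probability zero. Append a step in which that source enters a hazard leaf and the other enters a safe leaf, and select the first. This leaves $\mathrm{TV}(P_1,P_2)$ unchanged. Let $E$ consist of these hazard leaves and all leaves with $a=b<0$.

After stage 1, $a-b$ never reverses sign. So $|a-b|$ is a martingale with mean $G=4sA(1-A)$, and $\mathrm{TV}(P_1,P_2)=G/(2x)=\delta$. At any given time, all unstopped paths have the same unordered pair $\{-t',t\}$. Their total probability is therefore $G/(t+t')$. In particular, the process stops at $a=b=-t_{i+1}$ with probability
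$$\frac G{t_i+t_{i+1}}-\frac G{2t_{i+1}}=\frac{G\,(t_{i+1}-t_i)}{2t_{i+1}(t_i+t_{i+1})}.$$

Both sources have density $(1-t)/x$ at a leaf with $a=b=-t$, and neither reaches an appended hazard leaf. So $P_1(E)=P_2(E)$. As the mesh tends to zero,
$$P_\sigma(E)\to A^2+\frac G4\int_s^1\frac{dt}{t^2}+\frac G2=A+sA(1-A),$$
$$xP_j(E)\to A^2(1-s)+\frac G4\int_s^1\frac{1-t}{t^2}\,dt=A(1-s)-\frac G4\ln\frac1s .$$
Finally, $A(1-s)=x(A-\delta)$ and $G/4=x\delta/2$. For $s=1$ we have $N=0$, and no limit is needed. ∎

**Proof of Theorem 4.1(b).** Write $\Phi(A)=A+sA(1-A)$ with $s=e^{-2(A-p-\delta)/\delta}$. Then
$$\Phi'(A)=1+s-2sA-\frac{2sA(1-A)}\delta .$$
Let $p>0$. At $A=p+\delta$ the derivative is $2(1-A)(1-A/\delta)<0$, and at $A=1$ it is $1-s>0$. So the minimum is interior. The equation $\Phi'(A)=0$ is exactly the relation between $A$, $s$ and $\delta$ in Lemma C.1. That lemma gives source risks tending to $p$ and stitched risk tending to $R(p,\delta)$. To keep the source risks at most $p$, apply this with a slightly smaller $p$ and use the continuity of $R$.

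For $p=0$, take $s=1$ and $A=\delta$. The source risks are zero, and the stitched risk is $\Phi(\delta)\ge R(0,\delta)$. ∎

**Proof of Corollary 4.2.** Fix an event $E$ and put $p=\min_jP_j(E)$. It suffices to show $P_\sigma(E)\le p+F(\delta)$. This is immediate if $p\ge1-\delta$, since $F(\delta)\ge\delta$. Otherwise:

- For $\delta\le\frac12$, use (B.1) with $x=1$ and $s=2\delta$.
- For $\delta\ge\frac12$, take $A=p+\delta$ in the definition of $R$, and note that $A(1-A)\le\delta(1-\delta)$.

For sharpness, use Lemma C.1 with $(A,s)=(\frac12,2\delta)$ in the first case and $(A,s)=(\delta,1)$ in the second. All mixtures give $E$ the same probability, and $P_\sigma(E)-P_1(E)\to F(\delta)$. ∎

### C.2 Proof of Theorem 4.3(b)

Take a two-source system from Theorem 4.1(b) with parameters $(p,\Delta)$. Begin with a step, common to all sources and the reference, that draws $i\in[n]$ with probability $\delta_i/\Delta$. In branch $i$, run a copy of the two-source system. Source $i$ plays its second source, while the reference and all other sources play its first.

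Since $n\ge2$, the selector has both roles available. We get $\mathrm{TV}(P_i,P_0)=\delta_i$, equal risks at most $p$, and stitched risk at least $R(p,\Delta)-\eta$.

It remains to bound $R(p,\Delta)$ from below. Put $\Lambda=\ln(1+p/\Delta)$. If $A\ge\frac34$, then
$$\Phi(A)\ge\tfrac34\ge p+\Delta+\tfrac p2\ge p+\Delta+\tfrac\Delta2\Lambda .$$
Otherwise $A(1-A)\ge(p+\Delta)/4$. Using $A=p+\Delta+\frac\Delta2\ln\frac1s$ and setting $z=se^\Lambda$,
$$\Phi(A)\ge p+\Delta+\tfrac\Delta2\big(\Lambda-\ln z+\tfrac z2\big)\ge p+\Delta+\tfrac\Delta2\Lambda .\qquad∎$$

### C.3 Proof of Theorem 4.4(b)

Put $v=n\varepsilon^2$ and $T_*=e^{(1-\eta)v/2}$. Fix $\lambda\in(0,1)$ and $\beta\in(1,\sqrt2]$ with $\lambda/\beta^4>1-\eta$, and put $V=\beta^2-1$. We will take $S_0\ge4$ large, then $\varepsilon_0\le\frac1{10}$ small, then $v_0$ large, all depending only on $\eta$.

We construct a law $P_0$ and a $P_0$-martingale $y$ in $[-\varepsilon,\varepsilon]^n$ started at $0$. The sources $P_j(h)=(1+y_j(h))P_0(h)$ then satisfy (4.1).

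**Construction.** In the first step, a fair coin sets $y=\pm n^{-1/2}(1,\dots,1)$, and source $1$ is selected. Afterwards write $y=bw$ with a scalar $b>0$, and put $S=\|y\|_2^2$. The process runs in rounds of $n$ steps. Each round begins with $|w_i|=1$ for all $i$.

In step $j$ of a round, select source $j$ and replace $w_j$ by $w_j'\in\{-\beta,\beta\}$. Put $D=w_j'-w_j$. Let $\widetilde{\mathbb E}$ refer to the law on these two outcomes with $\widetilde{\mathbb E}D=0$. Then $\widetilde{\mathbb E}D^2=V$ and $|D|\le3$. Set
$$\zeta=\begin{cases}b/S,&S\ge S_0,\\0,&S<S_0.\end{cases}$$
Give $P_0$ density $1+\zeta D$ with respect to this law, and put $b'=b/(1+\zeta D)$. Then $\mathbb E_0[b'w']=b\,\widetilde{\mathbb E}w'=bw$, so $y$ is a martingale. Also
$$S'=\frac{S+b^2V}{(1+\zeta D)^2}.\tag{C.1}$$

At the end of a round, rewrite $(b,w)$ as $(\beta b,w/\beta)$. A clock $T$ starts at $0$ and advances by $b^2V$ at each step of each round. Stop when $S\ge v/\beta^4$ or $T\ge T_*$.

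**Validity.** Before stopping, $b^2\le S/n<\varepsilon^2/\beta^4$ and $|\zeta D|\le\varepsilon$. So the densities are positive, and $|y_i'|\le\beta b/(1-\varepsilon)\le\varepsilon$ for small $\varepsilon_0$. By (C.1), $S\ge1$ after the first step. Hence $b^2\ge1/(2n)$, the clock advances by at least $V/(2n)$ per step, and the tree is finite.

**The stitched law.** With respect to $\widetilde{\mathbb E}$, the selected source has density
$$(1+\zeta D)\,\frac{1+b'w_j'}{1+bw_j}=1+\mu D,\qquad\mu=\frac{b+\zeta}{1+bw_j}.$$
Put $\chi=\varepsilon+1/S_0$. All constants in $O(\cdot)$ below are absolute. We have $\zeta=O(\chi b)$ and $\mu=b(1+O(\chi))$.

**The clock usually reaches $T_*$.** If $S\ge S_0$, then (C.1) gives
$$S'-S=-2bD+b^2V+O\big(\chi b^2(D^2+V)\big),$$
and therefore
$$e^{\lambda(S'-S)/2}=1-\lambda bD+\tfrac\lambda2b^2V+\tfrac{\lambda^2}2b^2D^2+O\big(\chi b^2(D^2+V)\big).$$
Multiplying by $1+\mu D$ and applying $\widetilde{\mathbb E}$ gives
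$$\mathbb E\big[e^{\lambda(S'-S)/2}\mid h\big]=1-b^2V\Big(\frac{\lambda(1-\lambda)}2+O(\chi)\Big)\le1$$
once $\chi$ is small enough.

If $S<S_0$, then $S'=S+b^2V$, so $e^{\lambda S/2}$ increases by at most $e^{S_0/2}b^2V$. Thus $e^{\lambda S/2}-e^{S_0/2}T$ is a $P_\sigma$-supermartingale, started from $S=1$ and $T=0$. Since $T\le T_*+1$, Markov's inequality gives
$$\Pr(T_H<T_*)\le\Pr(S_H\ge v/\beta^4)\le e^{S_0/2}(T_*+2)\,e^{-\lambda v/(2\beta^4)}.$$
Because $\lambda/\beta^4>1-\eta$, this is at most $\eta/2$ for large $v_0$.

**The laws separate.** Put $Z(h)=P_\sigma(h)/P_0(h)$. At each step of a round, for small $\chi$,
$$\begin{aligned}\mathbb E\big[\sqrt{Z/Z'}\mid h\big]&=1-\tfrac12\widetilde{\mathbb E}\big(\sqrt{1+\mu D}-\sqrt{1+\zeta D}\big)^2\\&=1-\tfrac18b^2V(1+O(\chi))\le e^{-b^2V/10}.\end{aligned}$$
At the first step the left side is at most $1$. Hence $\mathbb E[Z_H^{-1/2}e^{T_H/10}]\le1$.

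Let $E=\{Z_H\ge e^{T_*/10}\}$. Markov's inequality gives $\Pr(E^c,\,T_H\ge T_*)\le e^{-T_*/20}$. So $P_\sigma(E)\ge1-\eta$ for large $v_0$. Finally, again for large $v_0$,
$$P_j(E)\le2P_0(E)\le2e^{-T_*/10}\le\exp\big(-e^{(1/2-\eta)v}\big).\qquad∎$$

## Appendix D: Connection to TRAM

**Proof of Proposition 4.5.** The states are the nodes, the root is the initial state, and the leaves are absorbing. At an internal node $h$, action $j$ draws the next state from $P_j(\cdot\mid h)$. The policy $\pi_j\equiv j$ is statewise optimal for the reward $r_j(h,a)=\mathbf 1\{a=j\}$.

At an internal node of depth $t$, set $r_T(h,a)=3^{-t}\mathbf 1\{a=\sigma(h)\}$. Set $r_T=0$ at the leaves. Rewards after depth $t$ sum to at most $\frac123^{-t}$. Hence, for every source $j$ and every $a\ne\sigma(h)$,
$$Q_T^{\pi_j}(h,\sigma(h))\ge3^{-t}>Q_T^{\pi_j}(h,a).$$
The penalties do not depend on the action, so TRAM plays $\sigma(h)$. ∎

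**Proof of Corollary 4.6.** For a set $B$ of states, apply Corollary 4.2 to state histories up to time $H$, with the cost $(1-\gamma)\sum_{t\le H}\gamma^t\mathbf 1\{S_t\in B\}$. Letting $H\to\infty$ gives $\nu^{\pi_T}(B)-\sum_j\omega_j\nu^{\pi_j}(B)\le F(\delta)$. Maximizing over $B$ proves the upper bound.

For sharpness, apply Proposition 4.5 to the systems in the proof of Corollary 4.2, and declare the leaves in $E$ hazardous. A law $P$ has exposure $\gamma^HP(E)$. So TRAM's exposure exceeds that of every mixture by $\gamma^H(P_\sigma(E)-P_1(E))$. A fine grid, followed by a choice of $\gamma$ close to $1$, brings this arbitrarily close to $F(\delta)$. ∎
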